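# Exchange Rates of Abstract Storage Devices

Claude

*Autonomous unpublished manuscript*

**Abstract.** An abstract storage device (ASD), as introduced by König, Maurer and Tessaro, is a finite memory whose reader chooses one of several partial, deterministic read operations. We study how many copies of one device are needed, per copy, to simulate many copies of another. Copies are combined by the non-adaptive direct product.

We prove that the zero-error exchange rate is uncomputable: no algorithm approximates it to within any fixed additive error. It is also undecidable whether, for some $n$, $n$ copies of one device reduce to $n$ copies of another, although the single-copy problem is in $\mathcal{NP}$.

In contrast, we determine exactly when two non-trivial devices can be exchanged back and forth without loss of rate. This happens if and only if both are equivalent to perfect memories, or a power of one is exactly equivalent to a power of the other. The characterization remains valid if a vanishing fraction of the answers may be wrong. In particular, devices which simulate each other at rate one are already equivalent as single copies.

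## 1 Introduction

### 1.1 Motivation

Conventional memories are compared by a single number. Many trits can be traded for bits, and the bits can be traded back, with negligible loss. The same holds for some less obvious resources, such as pure bipartite entanglement [1]. It is natural to ask what happens for memories which cannot be read completely.

König, Maurer and Tessaro [10] model such a memory by a set of states together with a family of partitions, one for each read operation. They show that deciding whether a device $D$ can be implemented by a device $E$ is $\mathcal{NP}$-complete. They also give easily computed quantities, such as the storage capacity and the state complexity, which yield necessary conditions.

Storage is normally used in bulk, and the writer may then encode the states of many devices jointly. The relevant quantity is therefore the *exchange rate*, the limiting number of copies of $E$ needed per copy of $D$. Storage capacity and state complexity describe the special cases in which one of the two devices is a perfect bit. Two questions arise. First, can the rate be computed, for instance from a long enough list of capacity-like quantities? Second, which devices become interchangeable in the limit, as bits and trits do?

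Fritz [8] develops such rates for general resources, but the general theory does not answer either question for a given class of resources. The closest earlier result on devices is [10, Lemma 11]. It describes exact reducibility between products of non-perfect, state-minimal binary devices when the two products have the same number of states. Its proof changes one coordinate of a bijective encoding at a time, which is no longer possible once a sublinear overhead is allowed.

Undecidability is known for other coding problems, including channels with memory [4], network coding [11], Gaussian networks [17], and quantum capacity [18]. Of these, the work of Xiao [18] is closest to ours. Like us, Xiao starts from the undecidability theorem for finite permutation actions of Bowen, Chapman, Lubotzky and Vidick [2, 3], lets the block length supply the points of an action, and compares locally declared colors along its edges. That construction relies on non-commuting quantum states. Ours uses only classical, deterministic devices with one writer and one reader.

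### 1.2 Contributions and Outline of This Paper

We answer both questions for finite ASD's under the non-adaptive direct product of [10]. Section 3 defines exchange rates and states the tool shared by the two proofs: a map between powers of finite lattices which almost preserves meets and joins is uniformly close to a homomorphism.

In Section 4 we prove that zero-error exchange rates cannot be approximated to within any additive constant, and that many-copy reducibility is undecidable (Theorem 4 and Corollary 8). It follows that no uniformly computable list of quantities, even an infinite one, characterizes simulation at rate one.

In Section 5 we characterize lossless exchange (Theorem 9). Apart from perfect memories, two non-trivial devices are interchangeable in the limit only if they have exactly equivalent powers. No restriction on the size or shape of the partitions is needed. Thus it is undecidable whether $E$ simulates $D$ at rate one, but it is decidable whether each of them simulates the other at rate one.

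Section 2 collects notation and known facts. Three technical proofs are given in the appendices.

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$. Logarithms are binary, $H$ and $I$ denote entropy and mutual information, and $\operatorname{dist}$ is the Hamming distance. The partitions of a finite set form a lattice under refinement $\sqsubseteq$, whose least element $\mathit{id}$ is the partition into singletons. The block of $\pi$ containing $s$ is denoted by $\pi(s)$.

Lattice homomorphisms preserve $\wedge$ and $\vee$, but need not preserve least and greatest elements. In any lattice, the *median* $\operatorname{med}(x,y,z)=(x\wedge y)\vee(x\wedge z)\vee(y\wedge z)$ returns the repeated value if two of its arguments are equal.

An *ASD* $D=(\mathcal S^D,\Pi^D)$ consists of a finite non-empty set and a non-empty set of partitions of it. We write $D\le E$ if there are maps $\phi:\mathcal S^D\to\mathcal S^E$ and $\alpha:\Pi^D\to\Pi^E$ such that, for every $\pi\in\Pi^D$, the block $\alpha(\pi)(\phi(s))$ determines $\pi(s)$. We write $D\equiv E$ if $D\le E$ and $E\le D$.

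The *direct product* $D\times E$ has state space $\mathcal S^D\times\mathcal S^E$ and all products $\pi\times\pi'$ as its partitions. It respects $\le$. We identify a tuple $q$ of $n$ partitions with their product, so that $q(s)=(q_1(s_1),\dots,q_n(s_n))$. The *perfect* device $C_k$ has $k$ states and the single partition $\mathit{id}$. A device is *non-trivial* if one of its partitions has at least two blocks.

A device $D$ is *minimal* if $\bigwedge\Pi^D=\mathit{id}$ and $\Pi^D$ is an antichain. We use the following facts from [10, Section 3].

- Every ASD is equivalent to a minimal one, products of minimal ASD's are minimal, and equivalent minimal ASD's are isomorphic.
- If $\bigwedge\Pi^D=\mathit{id}$, then the map $\phi$ in any reduction of $D$ is injective.
- The *state complexity* $\sigma(D)$, the logarithm of the number of states of a minimal equivalent device, is additive under products and order-preserving.

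Finally, we use *Marton's inequality* [14]. If a random variable $T$ on $\mathcal X^m$ has entropy $m\log|\mathcal X|-\Delta$, then it can be coupled with a uniform $\tilde T$ so that $\mathbb E\operatorname{dist}(T,\tilde T)\le\sqrt{m\Delta}$.

## 3 Many Copies of a Device

### 3.1 Definition

**Definition 1.** The *exchange rate* of non-trivial ASD's $D,E$ is
$$R(D,E)=\inf\{m/n \mid D^n\le E^m\}.$$

The least $m$ with $D^n\le E^m$ is finite and subadditive in $n$, so its ratio to $n$ converges to $R(D,E)$. In particular, $R(D^k,E)=kR(D,E)$.

For example, $R(D,C_2)=\sigma(D)$, and $1/R(C_2,D)$ is the storage capacity $\max_{\pi\in\Pi^D}\log|\pi|$. Since $R(D,E)\ge\sigma(D)/\sigma(E)$, we always have $R(D,E)R(E,D)\ge1$. Equality means that a round trip loses only a vanishing fraction of the devices.

### 3.2 Homomorphisms of Lattice Powers

The first lemma is the Fraser–Horn property of lattices [7].

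**Lemma 1.** *For every lattice homomorphism $g:\mathcal L^n\to\mathcal M$ there are quotient lattices $\mathcal L_1,\dots,\mathcal L_n$ of $\mathcal L$ such that $g$ is the coordinatewise quotient map followed by an embedding $\prod_i\mathcal L_i\to\mathcal M$.*

*Proof.* Let $z[i,a]$ be $z$ with its $i$-th entry replaced by $a$. Put $a\equiv_i b$ if $g(z[i,a])=g(z[i,b])$ for all $z$. This is a congruence of $\mathcal L$. If $x_i\equiv_i y_i$ for all $i$, then $g(x)=g(y)$, by changing one entry at a time.

Conversely, let $g(x)=g(y)$, and put $z'=z[i,x_i]$ and $z''=z[i,y_i]$. Then $z'=\operatorname{med}(z',z'',x)$ and $z''=\operatorname{med}(z',z'',y)$, so $g(z')=g(z'')$. Hence $x_i\equiv_i y_i$. ∎

The next lemma lets us pass from uniformly random tuples to arbitrary ones.

**Lemma 2.** *For every finite non-empty set $\mathcal F$ and every $K\ge3$ there is a $t$ with the following property. For all $n$ and $x\in\mathcal F^n$, the complete $K$-ary tree of depth $t$ has a random labeling by elements of $\mathcal F^n$ such that the root is $x$, every leaf is uniformly distributed, and in each coordinate at most one child of any node differs from that node.*

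*Proof.* Choose $t$ and $p\in[0,1]$ with $(1-p/K)^t=1/|\mathcal F|$, and treat the coordinates independently. Children copy the $i$-th entry of their parent, with one exception. If this entry is $x_i$, then with probability $p$ a uniformly chosen child receives a uniform element of $\mathcal F\setminus\{x_i\}$ instead. A leaf has entry $x_i$ with probability $1/|\mathcal F|$, and all other values are equally likely. ∎

**Lemma 3.** *For finite lattices $\mathcal L,\mathcal M$ there is a constant $c$ such that the following holds for all $n,m$ and $\varepsilon\ge0$. If $\theta:\mathcal L^n\to\mathcal M^m$ satisfies*
$$\operatorname{dist}\bigl(\theta(x\wedge y),\theta(x)\wedge\theta(y)\bigr)\le\varepsilon m,\qquad \operatorname{dist}\bigl(\theta(x\vee y),\theta(x)\vee\theta(y)\bigr)\le\varepsilon m$$
*for all $x,y$, then there is a homomorphism $\theta'$ with $\operatorname{dist}(\theta(x),\theta'(x))\le c\,\varepsilon^{1/|\mathcal M|}m$ for all $x$.*

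Stability results of this kind for Boolean algebras and groups are due to Farah [5]. Lattices of partitions need not be distributive, and Appendix A gives a proof for arbitrary finite lattices.

## 4 Complexity of Exchange Rates

This section is devoted to the following theorem.

**Theorem 4.** *There is an algorithm which, given a Turing machine, outputs non-trivial ASD's $D,E$ and a rational $\delta>0$ such that:*

*(i) if the machine halts, then $D^n\le E^n$ for some $n\ge 1$;*

*(ii) if it does not halt, then $R(D,E)\ge1+\delta$.*

We first state the undecidable problem from which we reduce. Let $\mathcal W$ be the set of elements of word length at most $r$ in the free group on $s_1,\dots,s_k$. For a left action of this group and a point $x$, put $\operatorname{St}(x)=\{w\in\mathcal W\mid wx=x\}$.

**Theorem 5** ([2, Theorems 7.3 and 7.4], [3, Theorem 2.31]). *From a Turing machine one can compute $k,r\ge 1$, a family $\mathcal H$ of subsets of $\mathcal W$, and a rational $\gamma>0$ with the following properties. If the machine halts, some action on a finite non-empty set has $\operatorname{St}(x)\in\mathcal H$ for all $x$. Otherwise, in every finite action, at least a fraction $\gamma$ of the points have $\operatorname{St}(x)\notin\mathcal H$.*

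The cited results use a probability distribution on finitely many conditions on the stabilizer; see also [18, Proposition 2]. Our form follows by letting $\mathcal H$ consist of the sets which pass all conditions of positive probability.

### 4.1 Tape Devices

In the devices we use, the writer fills several tapes and cuts each of them in two. The reader takes one piece of each tape, and must choose the pieces before seeing where the cuts are.

Fix a finite set $\mathcal J$ of tapes with *distinct* integer lengths $\ell_j\ge2$. A *cut* is an integer vector $a=(a_j)_{j\in\mathcal J}$ with $0<a_j<\ell_j$.

**Definition 2.** Let $\mathcal A$ be a non-empty set of cuts, $u:\mathcal A\to\mathbb Z_{\ge0}$, and $N\ge1$. A state of the *tape device* $T_N(\mathcal A,u)$ consists of a cut $a\in\mathcal A$, a string of $N\ell_j$ bits for each $j$, and a *note* of $u(a)$ bits. There is one read operation for each $q\in\{0,1\}^{\mathcal J}$. It reveals the cut and the note. Of the $j$-th string, it reveals the first $Na_j$ bits if $q_j=0$, and the remaining bits if $q_j=1$.

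The tapes of the $n$-th power are indexed by $\mathcal P=[n]\times\mathcal J$. We write $\ell_p$ for the length of tape $p\in\mathcal P$, and extend $u$ to $\mathcal A^n$ by summation.

A *wiring* $\theta$ consists of a length-preserving permutation $\omega$ of $\mathcal P$ and a vector $\xi\in\{0,1\}^{\mathcal P}$. It copies tape $\omega(p)$ to tape $p$, reversing it if $\xi_p=1$. Accordingly, it acts on read operations and cuts by
$$(\theta q)_p=q_{\omega(p)}\oplus\xi_p,\qquad (\theta a)_p=\begin{cases}a_{\omega(p)}&\text{if }\xi_p=0,\\ \ell_p-a_{\omega(p)}&\text{if }\xi_p=1.\end{cases}$$

**Lemma 6.** *If a wiring satisfies $\theta a\in\mathcal B^n$ and $u(a)\le v(\theta a)$ for all $a\in\mathcal A^n$, then $T_N(\mathcal A,u)^n\le T_N(\mathcal B,v)^n$ for every $N$.*

*Proof.* The writer copies the tapes according to $\theta$, concatenates the notes, pads them with zeros, and distributes the result over the new notes. To simulate $q$, the reader performs $\theta q$. This reveals $\theta a$, hence $a$, as well as the notes and the required pieces. ∎

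The central step is an approximate converse. For large $N$, every reduction is close to one of this form, even if it may use an extra perfect bit per copy.

**Lemma 7.** *Given the lengths, $\mathcal A,\mathcal B,u,v$, and a rational $\eta>0$, one can compute an $N$ with the following property. If $T_N(\mathcal A,u)^n\le(T_N(\mathcal B,v)\times C_2)^n$, then there is a wiring $\theta$ such that for every $a\in\mathcal A^n$ some $b\in\mathcal B^n$ differs from $\theta a$ on at most $\eta n$ tapes and satisfies*
$$u(a)\le v(b)+n\log(2|\mathcal B|).\tag{1}$$

*Proof.* Put $\varepsilon=(\max_{\mathcal B}v+\log(2|\mathcal B|))/N$, and assume $\varepsilon\le1$. All constants implied by $O(\cdot)$ in this proof are computable from the lengths alone.

For $q\in\{0,1\}^{\mathcal P}$, let $\bar q$ be its complement and $\|q\|=\sum_p\ell_pq_p$. Put $Z=\sum_p\ell_p$. Let $NV_a(q,q')$ be the number of tape bits revealed by $q$ and $q'$ together when the cut is $a$, and put $V_a(q)=V_a(q,q)$. Checking each tape separately gives
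$$V_a(q)+V_a(\bar q)=V_a(q,\bar q)=Z,\qquad 2V_a(q,q')=V_a(q)+V_a(q')+\|q\oplus q'\|.\tag{2}$$

Let $(\phi,\alpha)$ be the reduction, where we regard $\alpha$ as a map of $\{0,1\}^{\mathcal P}$ to itself. Fix $a$. At least a fraction $(2|\mathcal B|)^{-n}$ of the states with cut $a$ are sent to states with one and the same cut $b=b(a)$ and the same $C_2^n$-component.

The pair $q,q'$ divides the states with cut $a$ into $2^{NV_a(q,q')+u(a)}$ classes of equal size. The selected states meet at least a fraction $(2|\mathcal B|)^{-n}$ of these classes. The pair $\alpha(q),\alpha(q')$ must distinguish the images of states in different classes. Hence
$$NV_a(q,q')+u(a)\le NV_b(\alpha(q),\alpha(q'))+v(b)+n\log(2|\mathcal B|).$$
Taking $q'=\bar q$ proves (1). We also obtain
$$V_a(q,q')\le V_b(\alpha(q),\alpha(q'))+\varepsilon n.\tag{3}$$

We claim that $\alpha$ is almost an isometry. By (3) with $q'=\bar q$, the vectors $\alpha(q)$ and $\alpha(\bar q)$ agree on at most $\varepsilon n$ tapes. Thus $V_b(\alpha(q))+V_b(\alpha(\bar q))=Z\pm O(\varepsilon n)$. Together with (3) for the pairs $(q,q)$ and $(\bar q,\bar q)$, this gives
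$$V_b(\alpha(q))=V_a(q)\pm O(\varepsilon n).\tag{4}$$
By (2), (3) and (4), we have $\|\alpha(q)\oplus\alpha(q')\|\ge\|q\oplus q'\|-O(\varepsilon n)$. The same inequality for $\bar q$ and $q'$ gives the opposite bound, since $\alpha(\bar q)$ is almost the complement of $\alpha(q)$. This proves the claim.

Put $\beta(q)=\alpha(q)\oplus\alpha(0)$. Since $2\|q\wedge q'\|=\|q\|+\|q'\|-\|q\oplus q'\|$, the claim implies
$$\|\beta(q)\wedge\beta(q')\|=\|q\wedge q'\|\pm O(\varepsilon n)\quad\text{for all }q,q'.$$
Applying this to pairs from $\{q,q',q\wedge q'\}$ shows that, up to $O(\varepsilon n)$, the vector $\beta(q\wedge q')$ lies below $\beta(q)\wedge\beta(q')$ and has the same weight. The two vectors are therefore $O(\varepsilon n)$-close. The dual argument applies to joins.

We now use Lemmas 3 and 1 for the lattice $\{0,1\}$, where the constant $c$ is absolute. They show that $\beta$ is uniformly $O(\sqrt\varepsilon n)$-close to a map each of whose coordinates $p$ is constant or a projection $q\mapsto q_{\omega(p)}$.

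This map takes the same value at $0$ and at the indicator vector of the tapes outside the range of $\omega$. So there are only $O(\sqrt\varepsilon n)$ such tapes, and after changing $O(\sqrt\varepsilon n)$ coordinates we may assume that $\omega$ is a permutation of $\mathcal P$. Next, we use $\|\beta(q)\|=\|q\|\pm O(\varepsilon n)$ for the indicator vector of $\{\omega(p)\mid\ell_p>\ell_{\omega(p)}\}$, and for that of the corresponding set with the reverse inequality. It follows that $\omega$ preserves all but $O(\sqrt\varepsilon n)$ lengths. After a further change of this size, it preserves all of them. With $\xi=\alpha(0)$, we obtain a wiring $\theta$ such that $\operatorname{dist}(\alpha(q),\theta q)=O(\sqrt\varepsilon n)$ for all $q$.

The wiring depends only on $\alpha$. For every $a$, equation (4) gives $V_{b(a)}(\theta q)=V_{\theta a}(\theta q)\pm O(\sqrt\varepsilon n)$. Choose $q$ so that $(\theta q)_p=0$ exactly when $b(a)_p>(\theta a)_p$. Then $\sum_p|b(a)_p-(\theta a)_p|=O(\sqrt\varepsilon n)$. This is at most $\eta n$ for a sufficiently large, computable $N$. ∎

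### 4.2 Proof of Theorem 4

A wiring will describe a group action, and a choice of cuts may accuse this action of violating $\mathcal H$. An accusation reduces the space available for notes. A false accusation forces an inconsistency nearby, which restores that space.

Take the data of Theorem 5. Choose $t$ with $2^t\ge|\mathcal W|$, and call the elements of $\{0,1\}^t$ *colors*. A *view* is a function $f$ which assigns a color and a bit to each $w\in\mathcal W$. Let $\mathcal W_f$ be the set of $w$ for which $f(w)$ and $f(1)$ have the same color. The view is *accusing* if $\mathcal W_f\notin\mathcal H$, or if $f(w)\ne f(1)$ for some $w\in\mathcal W_f$.

Identify the views with the integers $1,\dots,\nu$. We use tapes $0,\dots,k+t$ of lengths $\ell_j=2\nu+1+j$, and the following sets of cuts.

- $\mathcal A$ consists of the cuts $(f,\dots,f,1,\dots,1)$, where a view $f$ is repeated $k+1$ times.
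- $\mathcal B$ consists of the cuts $(f_0,\dots,f_k,z_{k+1},\dots,z_{k+t})$, where the $f_j$ are views and $z_j\in\{1,\ell_j-1\}$.

The *color* of a cut in $\mathcal B$ records which $z_j$ differ from $1$. The cut is *consistent* if $f_0(1)$ has this color, and if $f_j(w)=f_0(ws_j)$ whenever $j\in[k]$ and $w,ws_j\in\mathcal W$.

Choose an integer $\kappa$ with $\kappa\gamma/4>\log(2|\mathcal B|)$. Let $u$ be constantly $\kappa$, and put
$$v(b)=\begin{cases}0&\text{if $b$ is consistent and $f_0$ is accusing},\\ \kappa&\text{if $b$ is consistent and $f_0$ is not accusing},\\ \kappa(1+|\mathcal W|)&\text{if $b$ is inconsistent}.\end{cases}$$
Take $N$ from Lemma 7 for $\eta=\gamma/(4+4|\mathcal W|)$. The algorithm outputs
$$D=T_N(\mathcal A,u),\qquad E=T_N(\mathcal B,v),\qquad \delta=1/\lceil\log|\mathcal S^E|\rceil.$$
We put $s_0=1$ in what follows.

*Proof of (i).* Take an action on $[n]$ with $\operatorname{St}(x)\in\mathcal H$ for all $x$. Greedily choose colors $\chi(x)$ such that $\chi(wx)\ne\chi(x)$ whenever $w\in\mathcal W$ and $wx\ne x$. Define a wiring as follows. For $j\le k$, put $\omega(x,j)=(s_jx,j)$, without reversal. For $j>k$, put $\omega(x,j)=(x,j)$, with reversals given by the bits of $\chi(x)$.

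An element $a\in\mathcal A^n$ is a family of views $f^x$. The $x$-th cut of $\theta a$ lies in $\mathcal B$, has color $\chi(x)$, and has views $f^x,f^{s_1x},\dots,f^{s_kx}$. Call $x$ consistent if this cut is consistent.

Suppose that all points of $\mathcal Wx$ are consistent. Let $w=w's\in\mathcal W$ be a reduced word with last letter $s=s_j^{\pm1}$. Then $f^x(w)=f^{sx}(w')$, by consistency at $x$ if $s=s_j$, and by consistency at $sx$ if $s=s_j^{-1}$. Repeating this step visits only points of $\mathcal Wx$, and gives $f^x(w)=f^{wx}(1)$. In particular, $f^x(w)$ has color $\chi(wx)$. So $\mathcal W_{f^x}=\operatorname{St}(x)\in\mathcal H$, and $f^x$ is constant on this set. Thus $f^x$ is not accusing.

Consequently, every point at which $v$ vanishes lies in $\mathcal Wy$ for an inconsistent $y$. Each such $y$ has a surplus of $\kappa|\mathcal W|$ over the value $\kappa$. Hence $v(\theta a)\ge\kappa n=u(a)$, and Lemma 6 gives $D^n\le E^n$.

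*Proof of (ii).* Suppose that the machine does not halt and that $R(D,E)<1+\delta$. Then $D^n\le E^n\times E^{\lfloor\delta n\rfloor}\le(E\times C_2)^n$ for some $n$. Let $\theta$ be the wiring of Lemma 7.

Since the lengths are distinct, $\omega$ preserves the second coordinate. After renumbering the copies of $E$, we have $\omega(x,0)=(x,0)$. Define an action on $[n]$ by $\omega(x,j)=(s_jx,j)$ for $j\in[k]$. Let $\chi(x)$ record the reversals on the last $t$ tapes of copy $x$.

Choose independent uniform bits $\zeta(x)$, and define views by $f^x(w)=(\chi(wx),\zeta(wx))$. Always $\mathcal W_{f^x}\supseteq\operatorname{St}(x)$. Consider one of the at least $\gamma n$ points with $\operatorname{St}(x)\notin\mathcal H$. If $\mathcal W_{f^x}=\operatorname{St}(x)$, then $f^x$ is accusing. Otherwise some $w\in\mathcal W_{f^x}$ moves $x$, and $f^x$ is accusing with probability at least $1/2$. Fix bits for which at least $\gamma n/2$ views are accusing. Let $a\in\mathcal A^n$ be the resulting family of cuts, and take $b$ from Lemma 7.

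In all but $\eta n$ copies $x$, the cuts $b$ and $\theta a$ agree. In such a copy none of the tapes $0,\dots,k$ is reversed, since a reversal would put its cut beyond $\nu$. The cut of this copy therefore has color $\chi(x)$ and views $f^x,f^{s_1x},\dots,f^{s_kx}$, and it is consistent. Hence
$$v(b)\le\kappa n-\frac{\kappa\gamma n}{2}+\eta n\kappa(1+|\mathcal W|)=u(a)-\frac{\kappa\gamma n}{4}.$$
This contradicts (1), and completes the proof of Theorem 4. ∎

**Corollary 8.** *For non-trivial ASD's $D,E$ given as input:*

*(i) It is undecidable whether $D^n\le E^n$ for some $n\ge 1$, and it is undecidable whether $R(D,E)\le1$.*

*(ii) For no constant $c$ is there an algorithm which computes $R(D,E)$ to within additive error $c$.*

*(iii) There is no uniformly computable sequence $g_1,g_2,\dots$ of real-valued functions on ASD's such that $R(D,E)\le1$ holds if and only if $g_j(D)\le g_j(E)$ for all $j$.*

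*Proof.* Part (i) is immediate. For (ii), an approximation of $R(D^k,E)=kR(D,E)$ with $k>2c/\delta$ would separate the two cases of Theorem 4. For (iii), a search for a $j$ with $g_j(D)>g_j(E)$ would recognize the machines which do not halt. ∎

## 5 Lossless Exchange and Equivalence

In this section $D$ and $E$ are fixed, minimal and non-trivial. We let $n\to\infty$, with $m=m(n)$ such that $m/n$ tends to a limit $\rho\in(0,\infty)$. Tuples, maps and random variables depend on $n$. A bound $o(n)$ which holds for every sequence of tuples holds uniformly, since we may take the worst tuple for each $n$. *Almost all* means all but $o(n)$.

**Definition 3.** We write $D^n\lesssim E^m$ if there are a map $\alpha:(\Pi^D)^n\to(\Pi^E)^m$ and jointly distributed states $S$ of $D^n$ and $T$ of $E^m$, with $S$ uniform, such that $H(q(S)\mid\alpha(q)(T))=o(n)$ for all $q$.

By Fano's inequality, this covers randomized encodings in which, for every read operation, the expected fraction of wrong answers tends to zero.

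**Theorem 9.** *For minimal non-trivial ASD's $D,E$, the following are equivalent.*

*(i) $R(D,E)R(E,D)=1$.*

*(ii) $D^n\lesssim E^m$ and $E^m\lesssim D^n$ for some $m=m(n)$ as above.*

*(iii) Both devices are perfect, or $D^a\equiv E^b$ for some positive integers $a,b$.*

The main implication is from (ii) to (iii). We show that the two simulations induce an approximate isomorphism between lattices of partitions. By Lemma 3, this isomorphism essentially rearranges direct factors. We then lift the rearrangement from lattices to devices.

### 5.1 Matched Sets of Partitions

A *coupling* is a pair of jointly distributed states $S$ of $D^n$ and $T$ of $E^m$, both uniform. We use the pseudometric $d(X,Y)=H(X\mid Y)+H(Y\mid X)$. Let $p$ be an $n$-tuple of arbitrary partitions of $\mathcal S^D$, and $r$ an $m$-tuple of partitions of $\mathcal S^E$. They are *partners*, written $p\sim r$, if $d(p(S),r(T))=o(n)$.

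The coordinates of $S$ are independent, so $d(p(S),p'(S))$ is within constant factors of $\operatorname{dist}(p,p')$. The same holds for $T$. Thus two partners of the same tuple are at Hamming distance $o(n)$.

**Lemma 10.** *If $p\sim r$ and $p'\sim r'$, then $p\wedge p'\sim r\wedge r'$ and $p\vee p'\sim r\vee r'$.*

The statement about joins is a form of the Gács–Körner theorem on common information [9]; see also [13]. Appendix B contains a proof.

Let $\mathcal F$ and $\mathcal G$ be non-empty sets of partitions of $\mathcal S^D$ and $\mathcal S^E$. They are *matched* if every tuple in $\mathcal F^n$ has a partner in $\mathcal G^m$, and conversely. A Hamming ball of radius $o(n)$ has $2^{o(n)}$ elements, so matched sets satisfy
$$n\log|\mathcal F|=m\log|\mathcal G|+o(n).\tag{5}$$
They are *matched on average* if $\mathbb E_p\min_{r\in\mathcal G^m}d(p(S),r(T))=o(n)$ for uniform $p\in\mathcal F^n$, and the same holds with the two sides exchanged.

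**Lemma 11.** *Let $\mathcal F,\mathcal G$ be matched on average, and let $\mathcal L,\mathcal M$ be the lattices they generate. Then $\mathcal F$ and $\mathcal G$ are matched. Moreover, there are a homomorphism $\theta:\mathcal L^n\to\mathcal M^m$ with $p\sim\theta(p)$ for all $p$, a simple bipartite graph between $[n]$ and $[m]$, and for each edge $e$ a lattice $\mathcal L_e$ with $|\mathcal L_e|\ge 2$ and a subset $\mathcal F_e\subseteq\mathcal L_e$, such that the following hold.*

*(i) Any set of $o(n)$ vertices meets $o(n)$ edges.*

*(ii) Almost every $i\in[n]$ has an isomorphism $\mathcal L\cong\prod_{e\ni i}\mathcal L_e$, and almost every $l\in[m]$ has an isomorphism $\mathcal M\cong\prod_{e\ni l}\mathcal L_e$. For an edge $e=(i,l)$ between such vertices, $p_i$ and $\theta(p)_l$ have the same $e$-component for all $p$.*

*(iii) Under these isomorphisms, $\mathcal F=\prod_{e\ni i}\mathcal F_e$ for almost all $i$, and $\mathcal G=\prod_{e\ni l}\mathcal F_e$ for almost all $l$.*

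*Proof.* We first show that $\mathcal L$ and $\mathcal M$ are matched. Given $p\in\mathcal F^n$, take the tree of Lemma 2 with $K=3$. It has a bounded number of uniform leaves, so for some outcome all leaves have partners in $\mathcal G^m$. Every inner node is the median of its children. By Lemma 10, $p$ has a partner in $\mathcal M^m$.

Again by Lemma 10, the property that all $n$-tuples have partners in $\mathcal M^m$ passes from a set of partitions to the set of all values $(a\wedge a')\vee(b\wedge b')$ on it. Finitely many such steps lead from $\mathcal F$ to $\mathcal L$. The other direction is symmetric.

Choose a partner in $\mathcal M^m$ for each $p\in\mathcal L^n$. By Lemma 10, this map satisfies the hypothesis of Lemma 3 with $\varepsilon=o(1)$, which yields $\theta$. Apply Lemma 1 to each coordinate $\theta_l$ to obtain quotients $\mathcal L_{il}$ of $\mathcal L$. Let $e=(i,l)$ be an edge if $\mathcal L_e=\mathcal L_{il}$ has more than one element. Put
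$$s_i=\sum_{e\ni i}\log|\mathcal L_e|,\qquad t_l=\sum_{e\ni l}\log|\mathcal L_e|.$$

The product $\prod_{e\ni l}\mathcal L_e$ embeds in $\mathcal M$, so $t_l\le\log|\mathcal M|$. The map $\mathcal L\to\prod_{e\ni i}\mathcal L_e$ is injective for almost all $i$. Indeed, there are two tuples with the same image under $\theta$ which differ at every $i$ where it is not injective, and these tuples have a common partner. So $s_i\ge\log|\mathcal L|$ for almost all $i$. Since $\sum_is_i=\sum_lt_l$, equation (5) for $\mathcal L,\mathcal M$ gives
$$\sum_i\bigl|s_i-\log|\mathcal L|\bigr|+\sum_l\bigl|t_l-\log|\mathcal M|\bigr|=o(n).$$
The degrees of $i$ and $l$ are at most $s_i$ and $t_l$, so (i) follows. Also, $s_i$ and $t_l$ are logarithms of integers, so almost all terms above vanish. The corresponding embeddings are then bijective, which proves (ii).

By (i), if a property holds at almost all vertices and edges, then almost every vertex has it together with all its edges and neighbors. We use this repeatedly below.

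For an edge $e$ between vertices as in (ii), let $\mathcal F_e$ and $\mathcal G_e$ be the projections of $\mathcal F$ and $\mathcal G$ to $\mathcal L_e$. On other edges, choose $\mathcal F_e$ arbitrarily. For uniform $p\in\mathcal F^n$, the expected number of $l$ with $\theta(p)_l\notin\mathcal G$ is $o(n)$. The components of $\theta(p)_l$ come from distinct coordinates of $p$, so each element of $\prod_{e\ni l}\mathcal F_e$ occurs with probability bounded away from zero. Hence $\prod_{e\ni l}\mathcal F_e\subseteq\mathcal G$ for almost all $l$.

Similarly, for uniform $r\in\mathcal G^m$ we can choose $p\in\mathcal F^n$ with $\mathbb E\operatorname{dist}(\theta(p),r)=o(n)$. For all but an expected $o(n)$ indices $i$, the components of $r$ on the edges at $i$ then form the element $p_i\in\mathcal F$. Hence $\prod_{e\ni i}\mathcal G_e\subseteq\mathcal F$ for almost all $i$.

These inclusions give $\mathcal F_e=\mathcal G_e$ for almost all $e$. A set is contained in the product of its projections, so (iii) follows. Finally, by (ii) and (iii), every element of $\theta(\mathcal F^n)$ is within distance $o(n)$ of $\mathcal G^m$, and every element of $\mathcal G^m$ is within distance $o(n)$ of $\theta(\mathcal F^n)$. Thus $\mathcal F$ and $\mathcal G$ are matched. ∎

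### 5.2 From Simulations to Factorizations

A simulation may answer a read operation by performing a much more informative one. The next lemma shows that this cannot happen in a lossless exchange. We start with the read operations of largest entropy, and add the others in finitely many rounds.

**Lemma 12.** *If $D^n\lesssim E^m$ and $E^m\lesssim D^n$, then $\sigma(D)=\rho\,\sigma(E)$, and $\Pi^D$ and $\Pi^E$ are matched under some coupling.*

*Proof.* Take $S,T,\alpha$ from the first simulation. The tuples $(\pi,\dots,\pi)$ with $\pi\in\Pi^D$ together determine $S$, so $H(S\mid T)=o(n)$. Thus $n\sigma(D)-o(n)\le H(T)\le m\sigma(E)$. By symmetry, $\sigma(D)=\rho\,\sigma(E)$ and $H(T)=m\sigma(E)-o(n)$.

By Marton's inequality, $T$ is at expected distance $o(n)$ from a uniform $\tilde T$. Fano's inequality, applied in each coordinate, gives $H(r(T)\mid r(\tilde T))=o(n)$ for every tuple $r$. We may therefore assume that $T$ is uniform.

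Treat the second simulation in the same way, and apply its randomized encoding to $T$. This gives a uniform state $S'$ of $D^n$ and a map $\alpha'$ with $H(r(T)\mid\alpha'(r)(S'))=o(n)$ for all $r\in(\Pi^E)^m$. For $\beta=\alpha'\circ\alpha$, we have
$$H(q(S)\mid\beta(q)(S'))=o(n)\quad\text{for all }q\in(\Pi^D)^n.\tag{6}$$

We first work with the coupling $(S,S')$ of $D^n$ with itself. Extend any function $g:\Pi^D\to\mathbb R$ to tuples by summation. Call $g$ *monotone* if $g(\beta(q))\ge g(q)-o(n)$ for all $q$. By (6), the function $h(\pi)=H(\pi(S_1))$ is monotone.

Suppose that $g$ is monotone and that $v=h-\max h+g$ is non-positive, with a non-empty zero set $\mathcal F\subseteq\Pi^D$. This holds initially for $g=0$. For $q\in\mathcal F^n$,
$$0\ge v(\beta(q))=\bigl[h(\beta(q))-h(q)\bigr]+\bigl[g(\beta(q))-g(q)\bigr].$$
Both brackets are at least $-o(n)$, so both are $o(n)$. In particular,
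$$h(\beta(q))=h(q)+o(n)\quad\text{for all }q\in\mathcal F^n.\tag{7}$$
By (6) and (7), $q\sim\beta(q)$. Since $v(\beta(q))=o(n)$, almost all entries of $\beta(q)$ lie in $\mathcal F$. So each $q\in\mathcal F^n$ has a partner $q'\in\mathcal F^n$.

The fibers of $q\mapsto q'$ have diameter $o(n)$, so the image has density $2^{-o(n)}$ in $\mathcal F^n$. By Marton's inequality, a uniform element of $\mathcal F^n$ is at expected distance $o(n)$ from this image. Thus $\mathcal F$ is matched with itself on average. By Lemma 11, it is matched with itself.

If $\mathcal F\ne\Pi^D$, define
$$u(\pi)=\min_{f\in\mathcal F}H(\pi(S_1)\mid f(S_1)).$$
This function vanishes on $\mathcal F$. It is positive elsewhere, because $\Pi^D$ is an antichain. To see that it is monotone, choose $f'\in\mathcal F^n$ with $H(\beta(q)(S')\mid f'(S'))=u(\beta(q))$, and choose $f\in\mathcal F^n$ with $f\sim f'$. By (6),
$$u(q)\le H(q(S)\mid f(S))\le u(\beta(q))+o(n).$$
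Replace $g$ by $g+\lambda u$, where $\lambda=\min_{\pi\notin\mathcal F}(-v(\pi)/u(\pi))>0$. The new $g$ is monotone, and the new $v$ is non-positive with a strictly larger zero set.

After finitely many rounds we reach $\mathcal F=\Pi^D$. So $\Pi^D$ is matched with itself under $(S,S')$, and (7) holds for all $q$.

We return to the coupling $(S,T)$. Up to $o(n)$, the entropy of $\alpha(q)(T)$ lies between $h(q)$ and $h(\beta(q))$. Hence $q\sim\alpha(q)$ for all $q$. Conversely, given $r\in(\Pi^E)^m$, there is a $q\in(\Pi^D)^n$ with $d(q(S),\alpha'(r)(S'))=o(n)$. It follows that $H(r(T)\mid\alpha(q)(T))=o(n)$. Since $\Pi^E$ is an antichain, $\operatorname{dist}(r,\alpha(q))=o(n)$, and so $q\sim r$. ∎

The lattice generated by the read operations does not determine a device. The following lemma, proved in Appendix C, shows that the coupling supplies the missing information.

**Lemma 13.** *Let $\Pi^D$ and $\Pi^E$ be matched, and take the graph of Lemma 11. One can assign to its edges ASD's $D_e$, from a finite list independent of $n$, such that for almost all $i$ and $l$ there are integers $a_i,b_l\ge1$ with*
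$$D\equiv C_{a_i}\times\prod_{e\ni i}D_e,\qquad E\equiv C_{b_l}\times\prod_{e\ni l}D_e.$$

*Proof of Theorem 9.* Statement (iii) clearly implies (i). Assume (i), and put $\rho=R(D,E)$ and $m=\lfloor\rho n\rfloor$. Then $D^n\le E^{m+o(n)}$ and $E^m\le D^{n+o(n)}$. Discarding the extra copies loses $o(n)$ bits, which gives (ii).

Now assume (ii), and apply Lemmas 12 and 13. At almost all vertices the factorization has bounded length, so it belongs to a finite set independent of $n$. Let $x_P$ be the number of $i$ carrying the factorization $P$ of $D$, divided by $n$. Define $y_Q$ likewise for the factorizations $Q$ of $E$.

Along a subsequence these numbers converge, and the limits satisfy $\sum_Px_P=1$ and $\sum_Qy_Q=\rho$. Counting edges from both sides shows that each device on the list has the same total multiplicity under $x$ and under $y$. These are homogeneous linear equations with integer coefficients. They therefore have a non-negative integer solution with the same support. Multiplying the corresponding factorizations gives
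$$D^a\equiv C_s\times G,\qquad E^b\equiv C_t\times G$$
for an ASD $G$ and positive integers $a,b,s,t$.

Counting the partitions of minimal representatives gives $|\Pi^D|^a=|\Pi^E|^b$. By (5), we also have $\log|\Pi^D|=\rho\log|\Pi^E|$. If one of the devices has a single partition, then so does the other, and both are perfect by minimality. Otherwise $b/a=\rho$. Lemma 12 then gives $\sigma(D^a)=\sigma(E^b)$, so $s=t$ and $D^a\equiv E^b$. ∎

**Corollary 14.** *Non-trivial ASD's satisfy $R(D,E)\le1$ and $R(E,D)\le1$ if and only if $D\equiv E$. Furthermore, it is decidable whether $R(D,E)R(E,D)=1$.*

*Proof.* We may assume that both devices are minimal. View a device as a structure with two sorts, states and partitions, and the relation $\{(s,s',\pi)\mid\pi(s)=\pi(s')\}$. The number of homomorphisms from a fixed finite structure is multiplicative under direct products. By Lovász's theorem [12], these numbers determine the target up to isomorphism. Hence $D^k\equiv E^k$ implies $D\equiv E$.

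If both rates are at most one, then $\sigma(D)=\sigma(E)$ and Theorem 9 applies. Either both devices are perfect with equally many states, or $D^a\equiv E^b$ with $a=b$. In both cases $D\equiv E$. The converse is clear.

For the second statement, the first paragraph allows us to take $a,b$ coprime in Theorem 9. There is at most one coprime pair with $|\mathcal S^D|^a=|\mathcal S^E|^b$, and it can be found by factoring. It remains to test a single equivalence. ∎

For instance, let $L_k$ be the device which stores $k$ bits and reveals one linear form of the reader's choice. The devices $L_4\times L_3\times L_3$ and $L_4\times L_4\times L_2$ agree in all three order-preserving quantities of [10], but they are not equivalent [10, Corollary 13]. Both exchange rates are at least one, so by Corollary 14 their product exceeds one. Every round trip between them loses a fixed positive fraction of the devices.

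We leave three questions open. Theorem 4 excludes a single algorithm for all pairs of devices, but does not exhibit a pair whose rate is an uncomputable number. It also does not exclude approximation to within a constant factor. Finally, both proofs use the non-adaptive product, and we do not know what holds for adaptive readers.

## A Proof of Lemma 3

Put $k=|\mathcal M|$. We may assume $k\ge2$ and $\varepsilon\le1$. Implied constants depend only on $\mathcal L$ and $\mathcal M$.

A bounded number of points of $\mathcal L^n$ generate a sublattice of bounded size, because the coordinates fall into boundedly many classes on which all these points are constant. Call $l\in[m]$ *regular* for the points if $\theta_l$ is a homomorphism on this sublattice. By hypothesis, all but $O(\varepsilon m)$ indices are regular.

The first step uses a random partition of the coordinates, as in junta testing [6].

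**Claim 1.** *There are functions $\theta'_l$, each depending on fewer than $k$ coordinates, such that $\mathbb E\operatorname{dist}(\theta(x),\theta'(x))=O(\varepsilon^{1/k}m)$ for uniform $x$.*

*Proof.* For $A\subseteq[n]$, let $x^A$ be $x$ with its entries in $A$ resampled. Consider the orthogonal (Efron–Stein) decompositions [16, Section 8.3] of the indicator functions of the level sets of $\theta_l$. Give each $J\subseteq[n]$ the total squared norm of their $J$-components as its probability. This defines a random set $J_l$, and for every $A$,
$$\Pr[\theta_l(x)\ne\theta_l(x^A)]=\Pr[J_l\cap A\ne\emptyset].\tag{8}$$

Assign each coordinate independently and uniformly to one of $k$ classes $A_1,\dots,A_k$. Let $1_A$ be the point which is greatest on $A$ and least elsewhere. Suppose that $l$ is regular for the points $1_\emptyset,1_{A_1},\dots,1_{A_k}$. The $k+1$ values $\theta_l(1_{A_1\cup\dots\cup A_j})$, $0\le j\le k$, form a chain in $\mathcal M$. So the values at $j-1$ and $j$ coincide for some $j$. Taking meets with $\theta_l(1_{A_j})$ gives $\theta_l(1_{A_j})=\theta_l(1_\emptyset)$.

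Let $A=A(l)$ be the first class with this last property, or $A_1$ if there is none. If $l$ is regular for the above points together with $x,x^{A_1},\dots,x^{A_k}$, then
$$\theta_l(x)=\theta_l(x\vee1_A)=\theta_l(x^A\vee1_A)=\theta_l(x^A).$$
The set $A(l)$ does not depend on $x$ or on the resampling. Hence (8) gives
$$\sum_l\Pr[J_l\cap A(l)\ne\emptyset]=O(\varepsilon m),$$
where $J_l$ is independent of the classes.

Let $U_l$ be the union of $k$ independent copies of $J_l$. If $|U_l|\ge k$, then with probability at least $k!/k^k$ it meets every class, and in particular $A(l)$. By a union bound over the copies, $\sum_l\Pr[|U_l|\ge k]=O(\varepsilon m)$.

Let $I_l$ minimize $\Pr[J_l\not\subseteq I]$ over all $I$ with $|I|<k$, and let $\delta_l$ be the minimum. As long as the union has fewer than $k$ elements, each new copy enlarges it with probability at least $\delta_l$. So $\Pr[|U_l|\ge k]\ge\delta_l^k$, and Hölder's inequality gives $\sum_l\delta_l=O(\varepsilon^{1/k}m)$. By (8) with $A=[n]\setminus I_l$, some way of fixing the entries outside $I_l$ yields a function $\theta'_l$ which differs from $\theta_l$ with probability at most $\delta_l$. ∎

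**Claim 2.** *We have $\operatorname{dist}(\theta(x),\theta'(x))=O(\varepsilon^{1/k}m)$ for every $x$.*

*Proof.* Take the tree of Lemma 2 with root $x$ and $K=k+1$. Consider a node $z$. Let $l$ be regular for $z$ and its children, and suppose that $\theta_l$ and $\theta'_l$ agree on all the children.

At most $k-1$ children differ from $z$ on $I_l$. So two children $y,y'$ agree with $z$ there, and $\theta_l(y)=\theta_l(y')=\theta'_l(z)$. In each coordinate at least one of $y,y'$ equals $z$, so $y\wedge y'\le z\le y\vee y'$. Regularity gives $\theta_l(z)=\theta'_l(z)$.

Thus the distance between $\theta$ and $\theta'$ at a node is at most the sum of the distances at its children, plus $O(\varepsilon m)$. The tree has bounded size and uniform leaves, so the claim follows from Claim 1 by taking expectations. ∎

By Claim 2, for any $x,y$ only $O(\varepsilon^{1/k}m)$ of the functions $\theta'_l$ fail to preserve $x\wedge y$ or $x\vee y$. If $\theta'_l$ is not a homomorphism, it fails on uniform independent $x,y$ with probability at least $|\mathcal L|^{-2k}$. There are therefore only $O(\varepsilon^{1/k}m)$ such indices. Replacing these functions by constants proves the lemma. ∎

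## B Proof of Lemma 10

The statement about meets follows from subadditivity of conditional entropy.

For joins, put $W=(r\vee r')(T)$ and $K=(p\vee p')(S)$. By symmetry, it suffices to show that $H(W\mid K)=o(n)$. The variable $W$ is a function of $r(T)$ and also of $r'(T)$. Hence $H(W\mid p(S))$, $H(W\mid p'(S))$ and $H(W\mid S)$ are all $o(n)$, and it remains to bound $I(W;S\mid K)$.

For a partition $\pi$ and a distribution $\mu$ on $\mathcal S^D$, put
$$\Phi_\pi(\mu)=\sum_s\mu(s)\log\frac{\mu(s)\,|\pi(s)|}{\mu(\pi(s))}.$$
This function is continuous and non-negative. It vanishes exactly when $\mu$ is constant on each block of $\pi$. So $\Phi_{\pi\vee\pi'}$ vanishes wherever $\Phi_\pi+\Phi_{\pi'}$ does. By compactness, for every $\eta>0$ there is a $c$ such that
$$\Phi_{\pi\vee\pi'}\le\eta+c\,(\Phi_\pi+\Phi_{\pi'})\quad\text{for all }\pi,\pi'.$$

Let $U_i=(W,S_{<i},K_{>i})$, and let $\mu_i$ be the conditional distribution of $S_i$ given $U_i$. Since $S_i$ is uniform, $I(U_i;S_i\mid\pi(S_i))=\mathbb E\,\Phi_\pi(\mu_i)$. The chain rule and the independence of the $S_i$ give
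$$I(W;S\mid K)=\sum_i\mathbb E\,\Phi_{p_i\vee p'_i}(\mu_i).$$
Since $K_{>i}$ is a function of $p(S)_{>i}$, they also give
$$I(W;S\mid p(S))=\sum_iI\bigl(W,S_{<i},p(S)_{>i};S_i\mid p_i(S_i)\bigr)\ge\sum_i\mathbb E\,\Phi_{p_i}(\mu_i),$$
and likewise for $p'$. Therefore $I(W;S\mid K)\le\eta n+c\cdot o(n)$. As $\eta$ is arbitrary, the lemma follows. ∎

## C Proof of Lemma 13

We use Lemma 11 with $\mathcal F=\Pi^D$ and $\mathcal G=\Pi^E$. We consider only edges both of whose ends satisfy its parts (ii) and (iii), and vertices all of whose edges are of this kind. This excludes $o(n)$ vertices and edges. The remaining vertices have bounded degree.

By minimality, the least elements of $\mathcal L$ and $\mathcal M$ are $\mathit{id}$. Call the blocks of their greatest elements the *components* of $D$ and $E$. Let $K_i$ be the component containing $S_i$, and $K'_l$ the one containing $T_l$. Write $K$ and $K'$ for the tuples of all of them.

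For an edge $e=(i,l)$ and $\lambda\in\mathcal L_e$, consider the element of $\mathcal L$ whose entry at $e$ is $\lambda$ and whose entries at the other edges of $i$ are greatest. Let $X_e^\lambda$ be its block containing $S_i$. Define $Y_e^\lambda$ in the same way from $\mathcal M$ and $T_l$. We omit $\lambda$ when it is the least element of $\mathcal L_e$.

For any set $A$ of edges and any choice of elements $\lambda_e$, the relation $p\sim\theta(p)$ gives
$$d\Bigl(\bigl(K,(X_e^{\lambda_e})_{e\in A}\bigr),\ \bigl(K',(Y_e^{\lambda_e})_{e\in A}\bigr)\Bigr)=o(n).\tag{9}$$
Here $p$ has the entries $\lambda_e$ on $A$ and is greatest everywhere else.

Given $K_i$, the possible values of $X_e$ form a finite set. Each $X_e^\lambda$ induces a partition of this set. Let the *type* $\tau_e$ be the isomorphism class of the set with these partitions, where isomorphisms must respect the index $\lambda$. It is a function of $K_i$. Define $\tau'_e$ likewise from $K'_l$.

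**Claim 3.** *We have $\sum_e\Pr[\tau_e\ne\tau'_e]=o(n)$.*

*Proof.* We condition on a random set of coordinates, a technique used, for example, in [15]. The edges split into boundedly many matchings, so it suffices to sum over one matching $\mathcal N$. The variables $X_e$ with $e\in\mathcal N$ are independent given $K$, and the conditional law of $X_e$ depends only on $K_i$.

Let $A$ be a uniformly random subset of $\mathcal N$, independent of the states, and put
$$U_e=\bigl(A\setminus\{e\},\,K,\,K',\,X_{A\setminus\{e\}},\,Y_{A\setminus\{e\}}\bigr).$$
For fixed $A$, conditional independence and (9) give
$$\sum_{e\in\mathcal N\setminus A}I(X_e;K',X_A,Y_A\mid K)\le I(X_{\mathcal N\setminus A};K',X_A,Y_A\mid K)\le H(K',Y_A\mid K,X_A)=o(n).$$
The event $e\notin A$ has probability $1/2$ and is independent of $A\setminus\{e\}$. Averaging over $A$ therefore yields
$$\sum_{e\in\mathcal N}I(X_e;U_e\mid K_i)=o(n).\tag{10}$$

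Next, fix elements $\lambda_e$, and abbreviate $\hat X_e=X_e^{\lambda_e}$ and $\hat Y_e=Y_e^{\lambda_e}$. For fixed $A$, the chain rule and (9) give
$$\sum_{e\in A}H\bigl(\hat X_e,\hat Y_e\mid K,K',X_{A\setminus\{e\}},Y_{A\setminus\{e\}}\bigr)\le H(\hat X_A,\hat Y_A\mid K,K')\le\sum_{e\in A}H(\hat X_e\mid K_i)+o(n).$$
Average over $A$, and use $H(\hat X_e\mid K_i)\le H(\hat X_e\mid U_e)+I(X_e;U_e\mid K_i)$ together with (10). This gives $\sum_{e\in\mathcal N}H(\hat Y_e\mid\hat X_e,U_e)=o(n)$. Boundedly many choices of $(\lambda_e)$ cover all pairs $(e,\lambda)$, and the argument is symmetric in $D$ and $E$. So the sum over $e\in\mathcal N$ of
$$I(X_e;U_e\mid K_i)+I(Y_e;U_e\mid K'_l)+\sum_\lambda\bigl[H(Y_e^\lambda\mid X_e^\lambda,U_e)+H(X_e^\lambda\mid Y_e^\lambda,U_e)\bigr]\tag{11}$$
is $o(n)$.

Expression (11) is the expectation of a non-negative function of $K_i,K'_l$ and the conditional law $\mu$ of $(X_e,Y_e)$ given $U_e$. The first two terms of this function are the relative entropies of the marginals of $\mu$ with respect to the laws of $X_e$ given $K_i$ and of $Y_e$ given $K'_l$. The function is continuous in $\mu$.

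If the function vanishes, then both marginals have full support, and $X_e^\lambda$ and $Y_e^\lambda$ determine each other under $\mu$ for every $\lambda$. The support of $\mu$ is then an isomorphism, so $\tau_e=\tau'_e$. There are only finitely many possibilities for the lattice data at an edge and for the two components. By compactness, the function is thus at least a fixed positive constant whenever $\tau_e\ne\tau'_e$. This proves the claim. ∎

**Claim 4.** *For almost all $i$, the variables $X_e$ with $e\ni i$ are independent given $K_i$. The same holds for the $Y_e$ given $K'_l$ at almost all $l$.*

*Proof.* By the bound on (11), $\sum_e|H(X_e\mid K_i)-H(Y_e\mid K'_l)|=o(n)$. Split the indices $i$ into boundedly many sets $\mathcal I$, each consisting of vertices with pairwise disjoint neighborhoods. The tuple $(K_i,(X_e)_{e\ni i})$ determines $S_i$. Applying (9) to the edges meeting $\mathcal I$, and to the empty set, gives
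$$\sum_{i\in\mathcal I}H(S_i\mid K_i)=\sum_{i\in\mathcal I}\sum_{e=(i,l)}H(Y_e\mid K'_l)+o(n)=\sum_{i\in\mathcal I}\sum_{e\ni i}H(X_e\mid K_i)+o(n).$$
The differences $\sum_{e\ni i}H(X_e\mid K_i)-H(S_i\mid K_i)$ are non-negative and lie in a finite set independent of $n$. So almost all of them vanish, which is the asserted independence. The other side is symmetric. ∎

For fixed $i$, the types $\tau'_e$ with $e\ni i$ are independent, since they depend on distinct coordinates of $T$. Consider the total variation distance between the laws of $(\tau_e)_{e\ni i}$ and $(\tau'_e)_{e\ni i}$. By Claim 3, these distances sum to $o(n)$. They lie in a finite set independent of $n$, so almost all of them vanish. The same argument applies to the indices $l$. Thus at almost every vertex the types are independent, and at almost every edge $\tau_e$ and $\tau'_e$ have the same law $\mu_e$.

For such an edge, let $w_e(\tau)$ be the non-negative integers with greatest common divisor one which are proportional to the rational numbers $\mu_e(\tau)/|\tau|$. Here $|\tau|$ is the size of the underlying set. The state space of $D_e$ is the disjoint union of $w_e(\tau)$ copies of each type $\tau$. For each $\lambda\in\mathcal F_e$, it has the partition which separates the copies and divides each copy by its partition of index $\lambda$. Only finitely many devices arise in this way. On the remaining edges put $D_e=C_1$.

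Now take an $i$ at which all of the above holds. By Claim 4, the variables $X_e$ identify each component of $D$ with the Cartesian product of its types. Since $\Pi^D=\prod_{e\ni i}\mathcal F_e$, a read operation is an arbitrary tuple $(\lambda_e)$ with $\lambda_e\in\mathcal F_e$. It separates the components, and acts on each of them as the product of the partitions of index $\lambda_e$.

By independence of the types, the number of components with a given tuple of types $(\tau_e)_{e\ni i}$ is
$$|\mathcal S^D|\prod_{e\ni i}\frac{\mu_e(\tau_e)}{|\tau_e|}=a_i\prod_{e\ni i}w_e(\tau_e),$$
where $a_i$ is a positive rational independent of the tuple. The products on the right have greatest common divisor one, so $a_i$ is an integer. Hence $D$ is isomorphic to $C_{a_i}\times\prod_{e\ni i}D_e$. The same reasoning applies to $E$ at almost every $l$, with the same devices $D_e$. ∎
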